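# Asymptotic Active Learning of Linear Separators on Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PAC-asymptotic model of Balcan et al. (noise-free labels, a known distribution, unlimited unlabeled data, target-dependent constants), linear separators are actively learnable at an exponential rate under the uniform distribution on a sphere. We find the worst-case rates when the sphere is replaced by a closed, connected, infinitely smooth manifold in $\mathbb R^d$. For plane curves, $O(\log(1/\epsilon))$ labels still suffice. For hypersurfaces with $d\ge3$, $O(\epsilon^{-(1-2/d)})$ labels suffice, and on some hypersurface this is optimal up to a constant factor. In codimension two or more, every prescribed rate $o(1/\epsilon)$ fails on some arbitrarily small smooth perturbation of the round sphere. Each lower bound uses one fixed manifold, on which every algorithm has a target that it learns slowly along a sequence $\epsilon\to0$.

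## 1 Introduction

An active learner chooses which unlabeled examples to have labeled, in the hope of using far fewer labels than a passive learner. In the traditional worst-case analysis this hope often fails. Even linear separators on a circle need $\Omega(1/\epsilon)$ labels, because a short negative arc is hard to find [6].

Balcan, Even-Dar, Hanneke, Kearns, Mansour and Wortman [1] observed that this obstacle can disappear when the target is fixed before $\epsilon$ tends to zero and the learner need not certify its answer. Their main geometric example [1, Theorem 4.1] is that, under the uniform distribution on a sphere, every linear separator can be learned with polylogarithmically many labels. They extend this to nearly uniform densities and to finite mixtures. Their lower bound uses a discrete distribution on an infinite tree, where the learner must repeatedly search for one special child among many.

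In this work we keep the distribution uniform and change the shape of the sphere. There is good reason to expect the exponential rate to survive. On a connected manifold, a learner that has seen both labels can run binary search between them and locate boundary points as precisely as it likes. This is impossible on the tree. Nevertheless the expectation is false in general, and the answer depends on the codimension. For closed connected $C^\infty$ manifolds and fixed confidence, we prove the following.

1. **Curves in the plane.** The exponential rate always survives: $O(\log(1/\epsilon))$ labels suffice (Theorem 3.2).

2. **Hypersurfaces in $\mathbb R^d$, $d\ge3$.** Here $O(\epsilon^{-(1-2/d)})$ labels always suffice (Theorem 3.2). On some hypersurface diffeomorphic to a sphere, this is optimal up to a constant factor (Theorem 4.3). For surfaces in $\mathbb R^3$ the worst-case rate is therefore exactly $\epsilon^{-1/3}$.

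3. **Codimension at least two.** For every $\phi(\epsilon)=o(1/\epsilon)$ there is a manifold, arbitrarily $C^\infty$-close to a round sphere, on which no algorithm learns every target with $O(\phi(\epsilon))$ labels (Theorem 4.2). This matches the general $o(1/\epsilon)$ upper bound of [2]. The example is obtained from that of [1, Theorem 4.1] by appending one smooth, arbitrarily small feature.

The constants in the upper bounds depend on the target and the manifold. The algorithm uses knowledge of the distribution, and we do not bound its running time or its use of unlabeled data. As in [1, 2], the lower bounds hold along a sequence of accuracies tending to zero. They remain true if the learner may query any point of the manifold.

The closest previous work is that of Balcan, Hanneke and Wortman Vaughan [2]. They prove that every class of finite VC dimension has sample complexity $o(1/\epsilon)$ under every distribution. They also strengthen the tree example to defeat any prescribed rate $o(1/\epsilon)$. That example is discrete, as are the star-tree lower bounds of [8].

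Earlier work on smoothness and connectivity has mainly used them to obtain positive results [7, 14, 16]. In particular, Friedman [7] proves exponential rates for smooth problems under nondegeneracy conditions that include transversality. Our hard targets are tangent to the manifold, so the results do not conflict.

Recently, Sharma [15] obtained logarithmic label complexity for distributions of full support that give hyperplanes no mass, together with lower bounds whose distribution depends on $\epsilon$. The exponent $1-2/d$ also occurs in that paper, for certain heavy-tailed distributions with a limited unlabeled pool. In both places it comes from counting disjoint caps of a ball. A bound for one fixed manifold and target requires infinitely many searches among caps, each protected from the boundary points that the earlier searches reveal. Providing this protection is the main new step in our lower bounds.

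## 2 The PAC-Asymptotic Model

Let $C_d$ be the class of classifiers $\operatorname{sign}(f)$ with $f$ affine on $\mathbb R^d$, where $\operatorname{sign}(0)=+1$. The learner knows the distribution $D$ and sees an infinite i.i.d. pool drawn from it. It may request the labels that a target $h\in C_d$ gives to points of the pool. It may be randomized and may output any measurable classifier $\hat h$, whose error is $D(\hat h\ne h)$. Throughout, $\epsilon,\delta\in(0,1/2]$ and $\log$ has base 2.

**Definition 1** *An integer-valued function $S(\epsilon,\delta,h)$ is a* sample complexity *for $(C_d,D)$ if some algorithm has the following property. Given $\delta$ and a budget $t$, it requests at most $t$ labels. For every target $h\in C_d$ and every $\epsilon$ with $t\ge S(\epsilon,\delta,h)$, its error is at most $\epsilon$ with probability at least $1-\delta$.*

This is the formulation of [2]. An algorithm that announces a guess after every label, as in [1], is a special case. Conversely, doubling the budget repeatedly produces such an algorithm at the cost of a constant factor. An *exponential rate* is a sample complexity of at most $\gamma_h\operatorname{polylog}(1/\epsilon,1/\delta)$, with $\gamma_h$ finite for each $h$.

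Unless stated otherwise, a *manifold* is a compact connected $C^\infty$ submanifold $M\subset\mathbb R^d$ without boundary, of dimension $k\ge1$. We write $D_M$ for its normalized volume measure and $\mathbb S^k$ for the unit sphere in $\mathbb R^{k+1}$. The rates of interest are
$$R_1(\epsilon)=\log(1/\epsilon),\qquad R_k(\epsilon)=\epsilon^{-(k-1)/(k+1)}\quad(k\ge2).$$
For a hypersurface, $k=d-1$ and the exponent equals $1-2/d$.

### 2.1 Aggregating Subclasses

We use the hierarchical method of [1]. Call a set of targets *uniformly learnable at rate $R_k$* if one procedure, given $\epsilon$, uses $O(R_k(\epsilon))$ labels and has error at most $\epsilon$ with probability at least $1/2$ on every target in the set. The implied constant may depend on the set. The next lemma is a variant of the aggregation results in [1, 2].

**Lemma 2.1** *If $C_d$ is a countable union of sets that are uniformly learnable at rate $R_k$ under $D$, then $(C_d,D)$ has a sample complexity of at most $\gamma_hR_k(\epsilon)\log^8(2/\delta)$.*

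**Proof:** Let procedure $i$ use at most $\gamma_iR_k(\epsilon)$ labels. We halt it if it tries to use more on some other target. Given $t$, for each pair of positive integers $i,r\le t^{1/8}$ run an independent copy of procedure $i$. Give it the smallest dyadic accuracy whose cost is at most $t/(6i^2r^2)$, and skip it if there is none. This uses at most $t/2$ labels and yields at most $t^{1/4}$ candidates.

For each pair of candidates that disagree with positive probability, label $q=\lfloor\sqrt t\rfloor$ fresh examples from their region of disagreement. Reject a candidate that errs on more than two thirds of them. This also uses at most $t/2$ labels. Output any unrejected candidate, or an arbitrary classifier if there is none.

By Hoeffding's inequality, all the observed frequencies are within $1/12$ of their means, except with probability $\sqrt t\,e^{-q/72}$. In that case the best candidate is not rejected. A candidate with more than three times the best error is rejected, since it is wrong on more than $3/4$ of its disagreement region with the best one.

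Suppose that $h$ is in the $i$th set and $t\ge\gamma_hR_k(\epsilon)\log^8(2/\delta)$, with $\gamma_h$ large enough in terms of $i$ and $\gamma_i$. Then at least $\log(2/\delta)$ copies of procedure $i$ run with accuracy at most $\epsilon/3$, so one succeeds except with probability $\delta/2$. Also $\sqrt t\,e^{-q/72}\le\delta/2$. ∎

## 3 Rates for Hypersurfaces

In this section we prove the upper bounds. Let $Q=(0,1)^k$, and let $\mu$ be Lebesgue measure on $Q$.

**Theorem 3.1** *Let $g:Q\to\mathbb R$ be continuous, and let $D$ be the distribution of $(x,g(x))$ for $x\sim\mu$. Then $(C_{k+1},D)$ has a sample complexity of at most $\gamma_hR_k(\epsilon)\log^8(2/\delta)$.*

**Theorem 3.2** *The same bound holds for $(C_{k+1},D_M)$ whenever $M\subset\mathbb R^{k+1}$ is a compact $C^1$ hypersurface without boundary.*

The second theorem follows from the first by filtering, as in the composition theorem of [1]. Cover $M$ by finitely many patches, each of which is, in suitable affine coordinates, a graph over $Q$ with bounded gradient. On each patch, $D_M$ has a density with respect to $\mu$ that lies between two positive constants. Rejection sampling therefore supplies a pool from $\mu$. Divide the budget and the failure probability equally among the patches, and classify each point using the first patch that contains it. The total error is at most a constant times the sum of the errors on the patches.

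We now prove Theorem 3.1. The difficulty is that much of the graph may lie extremely close to the target hyperplane. We will show that, after logarithmically many labels, all that remains is to learn a halfspace of $\mathbb R^k$ on a known subset of $Q$.

### 3.1 Halfspaces on a Subset of the Cube

The following lemma uses known ideas: the algorithm of Cohn, Atlas and Ladner [5], an analysis related to that of [17], and a bound on random points in convex position (compare [3]).

**Lemma 3.3** *For every measurable $F\subseteq Q$ and every $\epsilon$, there is a procedure that examines $m=\Theta(1/\epsilon)$ examples from $\mu$ and requests $O(R_k(\epsilon))$ labels, all in $F$. For every target in $C_k$, with probability at least $3/4$, its mistakes within $F$ have measure at most $\epsilon$. The constants depend only on $k$.*

**Proof:** Let $\alpha=(k-1)/(k+1)$. Let $c_i$ be the largest number of points in convex position among the first $i$ examples. We first show that $\mathbb E c_i=O(i^\alpha)$. For $k=1$ we have $c_i\le2$.

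For $k\ge2$, Bronshtein's theorem [4] provides $\exp(O(\eta^{-(k-1)/2}))$ compact convex sets such that every nonempty compact convex subset of $[0,1]^k$ is within Hausdorff distance $\eta$ of one of them. Points in convex position lie on the boundary of their hull, and hence within $\eta$ of the boundary of one of these sets. Each such neighborhood has volume $O(\eta)$. The number $Z_b$ of examples in the $b$th neighborhood is thus binomial with mean $O(i\eta)$, and
$$\mathbb E c_i\le\ln\sum_b\mathbb E e^{Z_b}=O\big(\eta^{-(k-1)/2}+i\eta\big).$$
Taking $\eta=i^{-2/(k+1)}$ gives the claim.

Process the examples in order. Request a label when the example is in $F$ and its label is not implied by the labels of the earlier examples in $F$. Among the first $i$ examples, call a point of $F$ *pivotal* if its label is not implied by the labels of all the others in $F$. A positive pivotal point cannot lie in the convex hull of the other positive pivotal points, and likewise for negative ones. So at most $2c_i$ points are pivotal. By exchangeability, example $i$ is queried with probability at most $2\mathbb Ec_i/i$. The expected number of requests is therefore $O(\sum_{i\le m}i^{\alpha-1})=O(R_k(\epsilon))$. Halt if eight times this bound is exceeded, which has probability at most $1/8$.

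Otherwise we know the labels of all examples in $F$. For a class of VC dimension $v$, the predictor of [10] has expected error $O(v/m)$ after $m$ labeled examples. Apply it to the classifiers that agree with a member of $C_k$ on $F$ and are negative elsewhere. Here $v\le k+1$, so for a suitable $m=\Theta(1/\epsilon)$ the error exceeds $\epsilon$ with probability at most $1/8$. ∎

### 3.2 Testing the Distance to the Target

Let $V$ be the space of affine functions on $\mathbb R^k$, and put $h_\ell=\operatorname{sign}(g-\ell)$ for $\ell\in V$. On the graph of $g$, a linear separator is a member of $C_k$, or some $h_\ell$, or of the same form with $-g$ in place of $g$. Lemma 3.3 with $F=Q$ handles $C_k$. By symmetry, it remains to treat the classifiers $h_\ell$.

Call $\ell$ *anchored* if there are affinely independent points $x_0,\dots,x_k\in Q$ such that $g-\ell$ takes both positive and negative values in every neighborhood of each $x_i$.

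**Lemma 3.4** *For all but countably many $\ell\in V$, either $\ell$ is anchored or $h_\ell$ agrees almost everywhere with a member of $C_k$.*

**Proof:** The sets $\{g=\ell\}$ have pairwise null intersections, so only countably many have positive measure. For any other $\ell$, the disjoint open sets $P=\{g>\ell\}$ and $N=\{g<\ell\}$ have a dense union. Take closures relative to $Q$.

If $\ell$ is not anchored, then $\overline P\cap\overline N$ lies in a hyperplane $H$. Each component of $Q\setminus H$ is covered by $\overline P$ and $\overline N$, which are closed and do not meet there. The component therefore lies in one of them, and $h_\ell$ is almost everywhere constant on it. ∎

**Lemma 3.5** *Let $\ell_0$ be anchored. There are a norm on $V$ and a closed ball $W$ of positive radius about $\ell_0$ such that, for targets $h_\ell$ with $\ell\in W$, the following operations cost $O(1)$ labels each.*

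* *$\mathrm{Test}(\lambda,r)$, for $\lambda\in W$ and $r>0$, answers yes or no. The answer no implies $\|\ell-\lambda\|>r$. The answer yes implies $\|\ell-\lambda\|\le6r$.*
* *$\mathrm{Zoom}$, given $\lambda\in W$ and $r>0$ with $\|\ell-\lambda\|\le r$, returns $\lambda'\in W$ with $\|\ell-\lambda'\|\le r/2$.*

**Proof:** Put $\|u\|=\max_i|u(x_i)|$. Choose open balls $B_i\subset Q$ around the $x_i$, small enough that $|u(x)-u(x_i)|\le\|u\|/2$ for all $u\in V$ and $x\in B_i$. Choose $\rho>0$ so that on each $B_i$ the function $g-\ell_0$ takes a value above $8\rho$ and a value below $-8\rho$. Let $W$ have radius $\rho$. By continuity, for each $\lambda\in W$ the function $g-\lambda$ takes every value in $[-6\rho,6\rho]$ on each $B_i$.

If $r\ge2\rho$, the test answers yes. Otherwise, find pool points $y_i^\pm\in B_i$ with $\pm(g-\lambda)(y_i^\pm)\in(2r,3r)$. These conditions define nonempty open sets, so such points exist almost surely. Answer yes exactly when every $y_i^+$ is positive and every $y_i^-$ is negative.

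Write $u=\ell-\lambda$. If $\|u\|\le r$, then $|u|\le3r/2$ on every $B_i$, so the answer is yes. Conversely, a yes gives $u(y_i^+)<3r$ and $u(y_i^-)>-3r$. Hence $|u(x_i)|<3r+\|u\|/2$ for every $i$, so $\|u\|<6r$.

To zoom, cover the part of $W$ within $r$ of $\lambda$ by at most $25^{k+1}$ balls of radius $r/12$ centered in $W$, and test each ball. At least one test answers yes, and its center serves as $\lambda'$. ∎

Fix such a $W$ for the rest of the section. Constants may depend on it. There is a $\kappa\ge1$ such that, for all nonzero $u\in V$ and all $\eta>0$,
$$\sup_Q|u|\le\kappa\|u\|,\qquad \mu\big(|u|\le\eta\|u\|\big)\le\kappa\eta. \tag{1}$$
The first inequality is equivalence of norms. For the second, there is a $c>0$ such that either some partial derivative of $u$ has magnitude at least $c\|u\|$, or $|u|\ge c\|u\|$ throughout $Q$. In either case the measure is at most $2\eta/c$.

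### 3.3 Finding a Nearby Hyperplane

Fix $\epsilon$, and define the margin
$$\Delta(\ell)=\min\{r\ge0:\ \mu(|g-\ell|\le r)\ge\epsilon\}.$$
Approximating $\ell$ uniformly to within less than $\Delta(\ell)$ gives error below $\epsilon$. However, $\Delta(\ell)$ can decay arbitrarily fast with $\epsilon$, so zooming alone is too slow. The next lemma skips the irrelevant scales. Its second half follows the idea of reducing approximate nearest-neighbor search to ball queries [9, 11].

**Lemma 3.6** *For a target $h_\ell$ with $\ell\in W$, one can use $O(\log(1/\epsilon))$ labels to find $\lambda\in W$ with $\|\ell-\lambda\|\le K_1\Delta(\ell)$, where $K_1=O(\epsilon^{-3})$ is known to the learner.*

**Proof:** Put $n=\lceil4/\epsilon\rceil$ and $K=4\kappa/\epsilon^2$. We first find, without labels, a set $\Lambda\subset W$ of at most $n$ points such that
$$\operatorname{dist}(\ell,\Lambda)\le2K\Delta(\ell)\quad\text{for all }\ell\in W. \tag{2}$$

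Call $\ell$ and $\ell'$ *far* if $\|\ell-\ell'\|>K(\Delta(\ell)+\Delta(\ell'))$. The set $E_\ell=\{|g-\ell|\le\Delta(\ell)\}$ has measure at least $\epsilon$. For a far pair we have $|\ell-\ell'|\le\|\ell-\ell'\|/K$ on $E_\ell\cap E_{\ell'}$, so this intersection has measure at most $\epsilon^2/4$ by (1). If there were $n$ pairwise far functions, the union of their sets would have measure at least $n\epsilon-\binom n2\epsilon^2/4\ge2$, which is impossible.

Given a finite subset of $W$, scan it in order of increasing $\Delta$, and keep each function that is far from all those already kept. Fewer than $n$ are kept, and they satisfy (2) on the finite subset. For each $\ell$, the inequality in (2) defines a closed subset of the compact space $W^n$. These closed sets have the finite intersection property, so $\Lambda$ exists.

Next we give a step that costs $O(1)$ labels, reduces the size of $\Lambda$ to at most $\lceil|\Lambda|/2\rceil$, and at most doubles its distance to the target $\ell$. Suppose $|\Lambda|\ge2$. Let $r>0$ be the least radius of a closed ball that is centered at some $\lambda_0\in\Lambda$ and contains more than half of $\Lambda$. Run $\mathrm{Test}(\lambda_0,2r)$.

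* If the answer is no, delete all points of this ball except $\lambda_0$. Each deleted point was at distance at least $\|\ell-\lambda_0\|/2$ from $\ell$.
* If the answer is yes, then $\|\ell-\lambda_0\|\le12r$, and seven zooms give $\lambda_1$ with $\|\ell-\lambda_1\|\le r/10$. Keep only the points within $3r/10$ of $\lambda_1$, or replace $\Lambda$ by $\{\lambda_1\}$ if there are none. By minimality of $r$, at most half the points are kept. If the old distance was at most $r/5$, a nearest point is kept. Otherwise the new distance is at most $2r/5$, which is less than twice the old one.

After at most $\lceil\log n\rceil$ steps one point remains. It satisfies the lemma with $K_1=4nK$. ∎

### 3.4 The Learning Algorithm

**Proof of Theorem 3.1:** Since $V$ is second countable, countably many of the balls $W$ cover all anchored functions. A single target is uniformly learnable with no labels. By Lemmas 2.1, 3.3 and 3.4, it therefore suffices to learn $\{h_\ell:\ell\in W\}$ uniformly at rate $R_k$.

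Find $\lambda$ by Lemma 3.6, and write $u=\ell-\lambda$. Let $m\ge1/\epsilon$ be the sample size in Lemma 3.3, and put $L=10\kappa m$. Using quantiles of $|g-\lambda|$, choose $0=b_0<b_1<\dots<b_J=\infty$ with $J\le1/\epsilon+1$ and
$$\mu(b_i<|g-\lambda|<b_{i+1})\le\epsilon\quad\text{for all }i.$$

Run binary search on the answers to $\mathrm{Test}(\lambda,Lb_i)$, counting index $0$ as no and index $J$ as yes. Whether or not the answers are monotone, $O(\log(1/\epsilon))$ tests find a no at some index $i$ and a yes at $i+1$. With $b=b_{i+1}$, we then have
$$Lb_i\le\|u\|\le6Lb.$$
If $b<\infty$, run $\mathrm{Test}(\lambda,b/(12\kappa))$.

*Case 1: the answer is no.* Then $\Delta(\ell)\ge\|u\|/K_1>b/(12\kappa K_1)$. Zoom from radius $6Lb$ down to radius $b/(12\kappa^2K_1)$. The ratio of these radii is polynomial in $1/\epsilon$, so this costs $O(\log(1/\epsilon))$ labels. The result $\hat\ell$ satisfies $\sup_Q|\hat\ell-\ell|<\Delta(\ell)$, so $h_{\hat\ell}$ has error below $\epsilon$.

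*Case 2: the answer is yes, or $b=\infty$.* Then $\sup_Q|u|<b$, so $h_\ell=h_\lambda$ wherever $|g-\lambda|\ge b$. Let $F=\{|g-\lambda|\le b_i\}$. Predicting with $h_\lambda$ outside $F$ contributes error at most $\epsilon$.

On $F$, the target nearly equals the halfspace classifier $\operatorname{sign}(-u)$. They are equal if $i=0$. If $i>0$, they can differ only where $|u|\le b_i\le\|u\|/L$, a set of measure at most $1/(10m)$ by (1). Apply Lemma 3.3 to $F$, using examples independent of all those used so far. With probability at least $9/10$, none of its $m$ examples falls in the exceptional set. So with probability at least $3/4-1/10>1/2$, the total error is at most $2\epsilon+1/(10m)\le3\epsilon$.

Both cases use $O(R_k(\epsilon))$ labels. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

**Note:** For plane curves the logarithm is necessary, by the usual counting argument [13]. Let the target be a uniformly random semicircle. Once the pool and the coins are fixed, $t$ labels allow at most $2^t$ outputs, and each is $\epsilon$-good for at most a $2\epsilon$ fraction of targets. By Fatou's lemma, every algorithm needs more than $\frac12\log(1/\epsilon)$ labels on some target along a sequence $\epsilon\to0$.

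## 4 Lower Bounds

As in [1, 2], our targets correspond to paths in a tree, and at each level the learner must find one small cap among many. The new difficulty is that binary search at boundary points already discovered might reveal which cap to try.

We prevent this by hiding the size of each step. To cut off cap $j$, the hyperplane moves by $\sigma u_j$, where $u_j$ is affine and $\sigma$ is drawn from a very long list of widely separated scales. A query away from the cap compares $\sigma u_j(x)$ with a number fixed by the query. Its answer can depend on $j$ only if that number is of roughly the right scale. The learner does not have enough labels to find the scale. (Separated scales were used for a different purpose, to neutralize comparison queries, in [12].)

### 4.1 A Generic Construction

Write points as $p=(x,z)$, where $z$ is the last coordinate. Given a manifold $M_0$ and a smooth $G:M_0\to\mathbb R$, let
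$$M_G=\{(x,z+G(p)):p=(x,z)\in M_0\}.$$
We always take $G$ small enough in $C^1$ that $M_G$ is an embedded copy of $M_0$ and, identifying the two, $D_{M_G}\ge D_{M_0}/2$. For affine $\lambda$, the classifier $\operatorname{sign}(z+G(p)-\lambda(x))$ is a linear separator on $M_G$.

Take positive integers $N_n\to\infty$, numbers $w_n\in(0,1)$, and positive $\epsilon_n\to0$, for $n\ge0$. Consider the tree in which each node at depth $n$ has one child for every pair $(s,j)$ with $1\le s\le4^{N_n}$ and $1\le j\le N_n$.

**Definition 2** *A* layout *gives each node $v$ at depth $n$ a smooth function $\psi_v:M_0\to[0,1]$, with $\psi_{\rm root}\equiv1$. For each $j\le N_n$ it also gives an affine function $u_{v,j}(x)$ and measurable sets $A_{v,j}\subset U_{v,j}\subset M_0$, called a* needle *and its* slot. *The affine functions have uniformly bounded coefficients and absolute value at most $5$ on $M_0$. We require the following.*

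* **(L1)** *The functions $\psi$ of the children of $v$ have pairwise disjoint supports. These supports lie in $\{\psi_v=1\}$ and miss the needles of $v$. The needles of $v$ lie in $\{\psi_v=1,\ z=0\}$.*
* **(L2)** *The slots of $v$ are pairwise disjoint, and $D_{M_0}(A_{v,j})\ge6\epsilon_n$. We have $u_{v,j}\le-w_n$ on $A_{v,j}$, and $u_{v,j}\ge w_n$ on the other needles of $v$.*

Given a layout, choose positive *scales* $\sigma_{n,s,j}$ in lexicographic order of $(n,s,j)$, so that the successor of $\sigma_{n,s,j}$ is at most $w_n\sigma_{n,s,j}/100$. Then
$$5\sum_{\sigma\text{ later than }\sigma_{n,s,j}}\sigma\ \le\ \frac{w_n\sigma_{n,s,j}}{10}. \tag{3}$$
If $v'$ is the child $(s,j)$ of a node $v$ at depth $n$, write $\sigma_{v'}=\sigma_{n,s,j}$ and $u_{v'}=u_{v,j}$. Define
$$\lambda_{\rm root}=0,\qquad \lambda_{v'}=\lambda_v-\sigma_{v'}u_{v'},\qquad G=-\sum_{v\ne\rm root}\sigma_v\psi_vu_v.$$

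The nodes at depth $n+1$ contribute a finite sum of fixed smooth functions, with coefficients at most $\sigma_{n,1,1}$. Given $q\ge1$ and $\eta>0$, we may take $\sigma_{n,1,1}$ so small that this contribution has $C^{q+n}$ norm at most $\eta2^{-n-1}$. Thus $G$ is $C^\infty$ and $\|G\|_{C^q}\le\eta$.

For an infinite path $\omega$, let $\lambda_\omega$ be the limit of $\lambda_v$ along it, and let $h_\omega=\operatorname{sign}(z+G-\lambda_\omega)$. We need one more condition.

* **(L3)** *Suppose $\omega$ passes through the child $(s,j)$ of a node $v$ at depth $n$. At every $p\notin U_{v,j}$ with $u_{v,j}(x)<w_n$, both $z+G-\lambda_v$ and $z+G-\lambda_\omega$ are positive.*

**Lemma 4.1** *Assume (L1)–(L3), and let $D$ be a distribution on $M_G$ with $D\ge D_{M_0}/2$. For every sample complexity $S$ of $(C_d,D)$ and every $\delta\le1/2$, there is a path $\omega$ with $S(\epsilon_n,\delta,h_\omega)>N_n/10$ for infinitely many $n$.*

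**Proof:** Fix a node $v$ at depth $n$, and put $f=z+G-\lambda_v$. If $\omega$ passes through the child $(s,j)$ of $v$, then (3) gives
$$h_\omega=\operatorname{sign}(f+\sigma_{n,s,j}u_{v,j}+e),\qquad |e|\le w_n\sigma_{n,s,j}/10. \tag{4}$$

*An accurate classifier reveals $j$.* On a needle of $v$, condition (L1) shows that $\psi=1$ for $v$ and its ancestors, and $\psi=0$ for every other node. Hence $f=0$ there. By (4) and (L2), $h_\omega$ is negative on $A_{v,j}$ and positive on the other needles of $v$. Each needle has $D$-measure at least $3\epsilon_n$. A classifier with error at most $\epsilon_n$ is thus correct on at least two thirds of every needle, and so determines $j$.

*Most labels do not depend on $j$.* Define
$$I_s=\big[\,w_n\sigma_{n,s,N_n}/2,\ 6\sigma_{n,s,1}\,\big],\qquad h^{(s)}=\operatorname{sign}(f+\sigma_{n,s,1}).$$
By the choice of scales, the intervals $I_s$ are pairwise disjoint. We claim that
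$$p\notin U_{v,j}\ \text{ and }\ {-f(p)}\notin I_s\quad\Longrightarrow\quad h_\omega(p)=h^{(s)}(p). \tag{5}$$
If $u_{v,j}(x)\ge w_n$, then both $\sigma_{n,s,j}u_{v,j}+e$ and $\sigma_{n,s,1}$ lie in $I_s$, and $f(p)+y$ has the same sign for all $y\in I_s$. If $u_{v,j}(x)<w_n$, both labels are positive by (L3). This proves (5).

*The search is slow.* Draw $\omega$ by choosing each child independently and uniformly. Run the algorithm with budget $t=\lfloor N_n/10\rfloor$. Condition on the node $v$ reached at depth $n$, on the pool, and on the algorithm's coins. The next pair $(s,j)$ is still uniform. The algorithm is now a binary decision tree of depth at most $t$, with fewer than $2^t$ query points in all.

Call $s$ *exposed* if $-f(p)\in I_s$ for one of these points $p$. At most $2^t$ values are exposed. For any other $s$, follow the branch of the decision tree given by the labels $h^{(s)}$. This branch does not depend on $j$. It queries at most $t$ slots, and its output can be accurate for at most one $j$. If it avoids $U_{v,j}$, then by (5) it is also the branch followed under $h_\omega$, however $\omega$ continues. The probability of achieving error at most $\epsilon_n$ is therefore at most
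$$\frac{2^t}{4^{N_n}}+\frac{t+1}{N_n}\le\frac1{10}+o(1).$$

Let $P_n(\omega)$ be the probability of achieving this error for a fixed path. Fatou's lemma gives $\mathbb E\liminf_nP_n(\omega)\le1/10$. So some path has $P_n(\omega)<1/2\le1-\delta$ infinitely often. For each such $n$ we have $S(\epsilon_n,\delta,h_\omega)\ge t+1>N_n/10$. ∎

**Note:** The proof never uses that the queries come from the pool. It applies equally to a learner that may query any point of $M_G$.

### 4.2 One Smooth Feature Added to the Sphere

**Theorem 4.2** *Let $k\ge1$ and $d\ge k+2$, and let $\phi$ be a positive function with $\phi(\epsilon)=o(1/\epsilon)$. For every $q\ge1$ and $\eta>0$ there is a $G\in C^\infty(\mathbb S^k)$ with $\|G\|_{C^q}\le\eta$ whose graph $M\subset\mathbb R^{k+2}\subseteq\mathbb R^d$ has the following property. For every sample complexity $S$ of $(C_d,D_M)$ and every $\delta\le1/2$, some $h\in C_d$ satisfies*
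$$\limsup_{\epsilon\to0}\frac{S(\epsilon,\delta,h)}{\phi(\epsilon)}=\infty.$$
*The same holds with $D_M$ replaced by the distribution of $(x,G(x))$ for $x$ uniform on $\mathbb S^k$.*

**Proof:** We may take $d=k+2$. Let $M_0=\mathbb S^k\times\{0\}$. We build a layout one level at a time, keeping the interior of each set $\{\psi_v=1\}$ nonempty.

Suppose the functions $\psi_v$ at depth $n$ have been chosen. There are finitely many of them. Hence there is a $c_n>0$ such that, for all small $w>0$, each set $\{\psi_v=1\}$ contains $N=\lceil c_nw^{-k/2}\rceil$ disjoint caps
$$U_{v,j}=\{x\in\mathbb S^k:|x-a_{v,j}|^2<3w\},\qquad a_{v,j}\in\mathbb S^k.$$
Put
$$A_{v,j}=\{x\in\mathbb S^k:|x-a_{v,j}|^2\le w\},\qquad u_{v,j}(x)=2-2w-2\langle a_{v,j},x\rangle.$$
On the sphere, $u_{v,j}(x)=|x-a_{v,j}|^2-2w$. This is at most $-w$ on the needle, at least $w$ everywhere outside the slot, and at most $4$ in absolute value.

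Let $\epsilon$ be one sixth of the measure of a needle. It is of order $w^{k/2}$, so $N\epsilon$ stays bounded away from zero as $w\to0$ with $n$ fixed. Since $\epsilon\phi(\epsilon)\to0$, we can choose $w=w_n\le2^{-n-1}$ so that the resulting values satisfy $N_n\ge n$ and $N_n\ge10n\,\phi(\epsilon_n)$.

Give the children of $v$ smooth bump functions with disjoint supports in the nonempty open set $U_{v,1}\setminus A_{v,1}$, each equal to $1$ on a nonempty open set. Conditions (L1) and (L2) hold, and (L3) is vacuous. Lemma 4.1 applies to both distributions in the statement. It gives a target with $S(\epsilon_n,\delta,h)>n\,\phi(\epsilon_n)$ infinitely often. ∎

**Note:** The condition on $\phi$ cannot be relaxed. By [2], every pair $(C_d,D)$ has a sample complexity that is $o(1/\epsilon)$ for each fixed target and confidence.

### 4.3 A Matching Bound for Hypersurfaces

A hypersurface has no spare coordinate, so we perturb a flat face of a convex body. The needles lie in thin nested annuli on this face. A halfspace that cuts off a needle now also reaches points far outside its annulus. We control those points by assigning smaller scales to outer annuli.

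**Theorem 4.3** *For every $d\ge3$ there are a $C^\infty$ hypersurface $M\subset\mathbb R^d$, diffeomorphic to $\mathbb S^{d-1}$, and a constant $c>0$ with the following property. For every sample complexity $S$ of $(C_d,D_M)$ and every $\delta\le1/2$, some $h\in C_d$ satisfies*
$$\limsup_{\epsilon\to0}\ \epsilon^{1-2/d}\,S(\epsilon,\delta,h)\ge c.$$

**Proof:** Let $k=d-1\ge2$, so that $x\in\mathbb R^k$, and write $\hat x=x/|x|$. Fix $w_0\le1/25$ so small that caps of radii $10\sqrt{w_0}\,2^{-m}$, one for each $m\ge0$, cover at most half of $\mathbb S^{k-1}$. We will have $w_{n+1}\le w_n/4$.

Let $\chi$ be smooth, convex and nondecreasing on $[0,\infty)$, vanishing exactly on $[0,1+9w_0]$, with $\chi(3)\ge1$. Put
$$M_0=\{(x,z):(z-1)^2+\chi(|x|)=1\}.$$
This is the smooth boundary of a convex body in $\{|x|\le3,\ z\ge0\}$. It meets $\{z=0\}$ in the flat *face* $|x|\le1+9w_0$. By compactness, $z\ge z_0$ for some $z_0>0$ on the part of $M_0$ where $|x|\ge1+10w_0$.

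*Directions.* Each node $v$ at depth $n$ receives unit vectors $a_{v,1},\dots,a_{v,N_n}$. We say that the step to its child $(s,j)$ has direction $a_{v,j}$. Let $a_0,\dots,a_{n-1}$ be the directions of the steps leading to $v$. We require
$$|a_{v,j}-a_{v,j'}|\ge10\sqrt{w_n}\quad(j\ne j'),\qquad |a_{v,j}-a_m|\ge10\sqrt{w_m}\quad(m<n). \tag{6}$$
The second condition excludes at most half of the sphere. A maximal separated subset of the remainder shows that we can take $N_n=\lceil c_1w_n^{-(k-1)/2}\rceil$, where $c_1>0$ depends only on $k$.

*Annuli.* The node $v$ also receives an interval $T_v=[\tau_v,\tau_v+10w_n]\subset[1,2]$, with $\tau_{\rm root}=1$. Choose $w_{n+1}\le w_n/4$ small enough that the intervals of its children fit disjointly in $[\tau_v+4w_n,\tau_v+8w_n]$. Place them from left to right in lexicographic order of $(s,j)$. Children further to the right thus have later scales.

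For $v\ne\rm root$, let $\psi_v$ vanish off the face. On the face, let it be a smooth function of $|x|$ that is supported in $T_v$ and equals $1$ on $[\tau_v+w_n,\tau_v+9w_n]$. Its support is interior to the face, so it is smooth on $M_0$.

*Needles.* Define $u_{v,j}(x)=\tau_v-\langle a_{v,j},x\rangle$ and
$$U_{v,j}=\{p\in M_0:\ x\ne0,\ |\hat x-a_{v,j}|<5\sqrt{w_n}\},$$
$$A_{v,j}=\{(x,0):\ \tau_v+2w_n\le|x|\le\tau_v+3w_n,\ |\hat x-a_{v,j}|\le\sqrt{w_n}\}.$$
Then $|u_{v,j}|\le5$ on $M_0$, the slots are disjoint, and (L1) holds. On $A_{v,j}$ we have $\langle a_{v,j},x\rangle\ge|x|(1-w_n/2)\ge\tau_v+w_n$, so $u_{v,j}\le-w_n$.

For any unit vector $a$, we also have
$$|x|\le\tau_v+10w_n\ \text{ and }\ \big(x=0\text{ or }|\hat x-a|\ge5\sqrt{w_n}\big)\quad\Longrightarrow\quad\tau_v-\langle a,x\rangle\ge w_n, \tag{7}$$
because then $\langle a,x\rangle\le(\tau_v+10w_n)(1-25w_n/2)\le\tau_v-w_n$. In particular, $u_{v,j}\ge w_n$ on the other needles of $v$. A needle has radial width $w_n$ and angular radius of order $\sqrt{w_n}$. So (L2) holds with $\epsilon_n=c_2w_n^{(k+1)/2}$, where $c_2>0$ does not depend on $n$.

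*Verifying (L3).* Choose the scales so that also $\sigma_{0,1,1}<z_0/12$. Let $\omega=(v_0,v_1,\dots)$ with $v_n=v$. Write $\sigma_l,u_l,a_l$ for the scale, affine function and direction of the step from $v_l$ to $v_{l+1}$, and write $r_l$ for the right endpoint of $T_{v_l}$. Let $\lambda$ be either $\lambda_v$ or $\lambda_\omega$.

Suppose that $p$ is outside the slot chosen at depth $n$ and that $u_n(x)<w_n$. By (7), $|x|>r_n$. We must show that $z+G-\lambda>0$ at $p$. By (L1), at most one node at each depth has $\psi(p)\ne0$, so the nonzero terms of $G(p)$ have distinct scales.

If $|x|>r_0$, then $z\ge z_0$, while $|G|$ and $|\lambda|$ are each at most $6\sigma_{0,1,1}$ by (3). The claim follows.

Otherwise $r_{m+1}<|x|\le r_m$ for some $m<n$. For every $l\le m$,
$$\tau_{v_l}-\langle a_n,x\rangle\le u_n(x)<w_l.$$
Applying (7) at $v_l$ with $a=a_n$ gives $|\hat x-a_n|<5\sqrt{w_l}$. Then (6) gives $|\hat x-a_l|>5\sqrt{w_l}$. Applying (7) again, with $a=a_l$, gives $u_l(x)\ge w_l$.

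Now consider which nodes contribute to $G(p)$. Up to depth $m$, they are among $v_1,\dots,v_m$. A contributing node at depth $m+1$ must be a child of $v_m$ to the right of $v_{m+1}$. Its scale, like the scales of all deeper nodes, is later than $\sigma_m$. Applying (3) to the terms of $G$ and of $\lambda$ with scales later than $\sigma_m$, and using $z\ge0$, we obtain
$$z+G-\lambda\ \ge\ \sum_{l<m}(1-\psi_{v_{l+1}})\,\sigma_lu_l+\sigma_mu_m-\frac{w_m\sigma_m}{5}\ >\ 0.$$
This proves (L3).

Take $M=M_G$. Since $N_n$ is at least a fixed multiple of $\epsilon_n^{-(k-1)/(k+1)}=\epsilon_n^{-(1-2/d)}$, Lemma 4.1 completes the proof. ∎

**Note:** The constant does not deteriorate with the depth, because at least half of all directions remain available at every node. Consequently, the $O(\cdot)$ bound of Theorem 3.2 cannot be improved to $o(\cdot)$.

## 5 Conclusions

The exponential rate for linear separators on the sphere does not follow from uniformity, smoothness and connectedness alone. For plane curves these properties are enough. For hypersurfaces in higher dimensions, they reduce the traditional worst-case cost of order $1/\epsilon$ to order exactly $\epsilon^{-(1-2/d)}$. In higher codimension, they guarantee no rate beyond the $o(1/\epsilon)$ that holds for every distribution.

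Our hard manifolds are carefully constructed, and we make no claim that they are typical. Two questions remain open here. Our algorithm looks for examples in very thin bands near the decision boundary, so one can ask which hypersurfaces allow the same rates with polynomially many unlabeled examples. One can also ask how the dependence on codimension changes in the presence of label noise.

## References

[1] M.-F. Balcan, E. Even-Dar, S. Hanneke, M. Kearns, Y. Mansour, and J. Wortman. Asymptotic active learning. In *NIPS Workshop on Principles of Learning Problem Design*, 2007.

[2] M.-F. Balcan, S. Hanneke, and J. Wortman Vaughan. The true sample complexity of active learning. *Machine Learning*, 80:111–139, 2010.

[3] I. Bárány. A note on Sylvester's four-point problem. *Studia Scientiarum Mathematicarum Hungarica*, 38:73–77, 2001.

[4] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

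[5] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15(2):201–221, 1994.

[6] S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

[7] E. J. Friedman. Active learning for smooth problems. In *COLT*, 2009.

[8] S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for active learning. In *NeurIPS*, 2024.

[9] S. Har-Peled. A replacement for Voronoi diagrams of near linear size. In *FOCS*, 2001.

[10] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

[11] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In *STOC*, 1998.

[12] D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

[13] S. R. Kulkarni, S. K. Mitter, and J. N. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 11:23–35, 1993.

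[14] R. Nowak. The geometry of generalized binary search. *IEEE Transactions on Information Theory*, 57(12):7893–7906, 2011.

[15] D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

[16] L. Wang. Smoothness, disagreement coefficient, and the label complexity of agnostic active learning. *Journal of Machine Learning Research*, 12:2269–2292, 2011.

[17] Y. Wiener, S. Hanneke, and R. El-Yaniv. A compression technique for analyzing disagreement-based active learning. *Journal of Machine Learning Research*, 16:713–745, 2015.
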